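# Facets of the Graphical Traveling Salesman Polyhedron Derived from Routing Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cornuéjols, Fonlupt and Naddef proved that the path inequalities define facets of the graphical traveling salesman polyhedron. We show that this is the two-node case of a general construction. It starts from any facet of the general routing polyhedron of a complete graph (all nodes required) with positive coefficients and right-hand side. The required edges, taken in parallel bundles, are replaced by paths of three or more edges. The resulting explicit inequality defines a facet on the graph so formed, and we determine exactly when it does so on the complete graph. In particular, every connected simple graph with an edge gives a family of facets. For every $\varepsilon>0$, some of these raise the following bound by a factor of at least $9/8-\varepsilon$. The bound uses no degree equations, but it uses all comb, clique tree, bipartition, star, path and domino-parity inequalities, and all valid inequalities obtained by shrinking the graph to a sufficiently small constant fraction of its nodes.

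## 1. Introduction

Let $G=(N,E)$ be a connected graph. A *tour* is a vector $x\in\mathbb Z_+^E$ such that the multigraph on $N$ with $x_e$ copies of each edge $e$ is connected and has even degrees. The convex hull $GTSP(G)$ of the tours was studied by Cornuéjols, Fonlupt and Naddef [9]. It is full-dimensional, and the convex hull $TSP(G)$ of the Hamilton cycles is one of its faces.

The main theorem of [9] concerns two nodes joined by an odd number $k\ge3$ of disjoint paths, each with at least three edges. No tour runs exactly once along all the paths without using anything else, and the *path inequality* measures the loss. It defines a facet of $GTSP(G)$ whenever $G$ can be contracted to a graph spanned by such paths.

Many extensions have followed. Fleischmann [10] introduced the star inequalities. Naddef and Rinaldi composed path inequalities along trees [18] and proved that the path inequalities define facets of $TSP(G)$ for complete $G$ [20]. The binested inequalities of Naddef [17] contain the path, comb [12] and clique tree [13] inequalities. The generalized domino-parity inequalities of Cook, Espinoza and Goycoolea [7] extend the bipartition [4], star and domino-parity [16] inequalities. Goemans [11] showed that combs, clique trees and paths can raise the subtour bound by factors of at most $10/9$, $8/7$ and $4/3$ respectively. The three-path examples on which the subtour bound is off by nearly $4/3$ are solved by a single path inequality, so they say nothing about the gap that remains afterwards.

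We extend the theorem in another direction. A long path behaves like an edge that the salesman is required to traverse, and problems with required edges have their own polyhedra; see Corberán and Sanchis [8]. The closest earlier work is that of Letchford [15]. He transformed the general routing problem into a variant of the graphical traveling salesman problem, and projected facets of $GTSP(G)$ to valid routing inequalities. We go the opposite way, from facets to facets.

For disjoint node sets $S$ and $S'$, let $(S,S')$ be the set of edges between them, and let $\delta(S)=(S,N-S)$. We write $x(U)=\sum_{e\in U}x_e$ and $fx=\sum f_ex_e$. Incidence vectors are denoted by $\chi$. A solution is *tight* if it satisfies the inequality under discussion with equality.

Section 2 defines the routing inequalities from which we start. In Section 3 each of them is turned into a *routed path inequality*. If the routing inequality defines a facet and has positive coefficients and right-hand side, the new inequality defines a facet on its skeleton. On the complete graph it does so if and only if two explicit conditions on the routing coefficients hold. The facet theorem for path inequalities [9, Theorem 3.2] is the case of a routing problem on two nodes. We do not generalize the wheelbarrow and bicycle facets of [9].

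In Section 4 we build a routing facet satisfying both conditions from any connected simple graph with an edge. The resulting facets of $GTSP(G)$ are called *garden inequalities*.

In Section 5 we compare them with earlier inequalities, working like Goemans without the degree equations. For every $\varepsilon>0$ we find $\gamma>0$ and arbitrarily large examples in which a point violates a garden inequality by a factor $9/8-\varepsilon$. This point satisfies a weighted form of all generalized domino-parity inequalities. It also satisfies every valid inequality that comes from shrinking the graph to at most $\gamma|N|$ nodes.

## 2. The Routing Polyhedron

Let $V$ be a set of at least two *sites*, and let $K$ be the set of pairs of sites. Let $R$ be a loopless multigraph on $V$ with $k\ge1$ *required edges*. The $i$-th of them has ends $a_i$ and $z_i$, in this order, and $e_i\in K$ denotes the pair $a_iz_i$.

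A *completion* is a vector $y\in\mathbb Z_+^K$ such that $R+y$ is connected on $V$ and has even degrees. The convex hull $GRP(R)$ of the completions is the general routing polyhedron of the complete graph on $V$, with all sites required. If $y$ is a completion, so is $y+2\chi^e$. Hence $GRP(R)$ is full-dimensional, and every valid inequality $dy\ge b$ has $d\ge0$. We put $d(v,v)=0$.

Adding two copies of a required edge does not change the completions. We therefore lose no polyhedron by assuming throughout that

(2.1) every edge of $R$ is parallel to another edge of $R$.

A *base* is a valid inequality $dy\ge b$ such that $b>0$ and $d$ is a metric, positive on $K$. A *carrier* of the base is a set $F\subseteq K$ containing $e_1,\dots,e_k$ such that

(2.2) every linear equation on $\mathbb R^F$ satisfied by all tight completions with support in $F$ is a multiple of $\sum_{e\in F}d_ey_e=b$;

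(2.3) for every $e\in K$ there is a tight completion $y$ such that $y_e\ge1$ and $y-\chi^e$ has its support in $F$.

**Remark 2.1** Every facet-defining inequality with positive coefficients and right-hand side is a base with carrier $K$. Indeed, the facet is not $y_e\ge0$, so every pair $uw$ is used by a tight completion. Replacing $uw$ by $uv$ and $vw$ gives another completion, and this proves the triangle inequality.

**Lemma 2.2** *Let $y$ be a tight completion for a base. Then $y_{e_i}\le1$ for all $i$. Moreover, if $e_i=t\bar t$ and $y\ge\chi^{e_i}+\chi^{tw}$, then $d(\bar t,w)=d(e_i)+d(t,w)$.*

*Proof:* Since $R$ joins $t$ to $\bar t$, we still have a completion after deleting two copies of $e_i$, or after replacing $\bar tt$ and $tw$ by $\bar tw$. Neither change may decrease $dy$. ■

## 3. Facets Obtained from Routing Inequalities

A *routed path configuration* in $G$ consists of the following.

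(3.1) A base $dy\ge b$ of $GRP(R)$, a set $F\subseteq K$ containing $e_1,\dots,e_k$, and integers $n_1,\dots,n_k\ge2$.

(3.2) A partition of $N$ into nonempty *blocks* $S_v$ for $v\in V$, and $B^i_j$ for $1\le i\le k$ and $1\le j\le n_i$. We put $B^i_0=S_{a_i}$ and $B^i_{n_i+1}=S_{z_i}$.

We require that

(3.3) every block induces a connected graph;

(3.4) the sets $(B^i_j,B^i_{j+1})$ for $0\le j\le n_i$, and $(S_v,S_w)$ for $vw\in F-\{e_1,\dots,e_k\}$, are nonempty.

The *skeleton* is formed by the edges in (3.4) and the edges inside blocks.

Let $T_i=B^i_1\cup\dots\cup B^i_{n_i}$ and $\beta_i=d(e_i)/(n_i-1)$. For $1\le j\le n_i$, the *position* of $B^i_j$ is $(j-1)/(n_i-1)$. The letter $\theta$ always denotes a number in $(0,1)$ that is not a position. The map $\pi_\theta:N\to V$ sends $S_v$ to $v$. It sends a block of $T_i$ to $a_i$ if its position is less than $\theta$, and to $z_i$ otherwise.

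The *routed path inequality* is

$$fx\ \ge\ f_0\equiv b+\sum_{i=1}^k(n_i+1)\beta_i, \tag{3.5}$$

where

$$f_{uu'}=\int_0^1d(\pi_\theta u,\pi_\theta u')\,d\theta+\sum_{i:\ uu'\in\delta(T_i)}\beta_i. \tag{3.6}$$

Thus $f$ equals $0$ inside blocks, $\beta_i$ on $(B^i_j,B^i_{j+1})$, and $d(v,w)$ on $(S_v,S_w)$.

**Theorem 3.1** *Every tour of $G$ satisfies (3.5). This remains true if the base is replaced by any valid inequality for $GRP(R)$.*

*Proof:* Let $x$ be a tour. For $1\le j<n_i$, let $x^i(j)$ be the number of edges of $x$ between $B^i_1\cup\dots\cup B^i_j$ and $B^i_{j+1}\cup\dots\cup B^i_{n_i}$. Call $j$ a *break* if $x^i(j)=0$. If $T_i$ has $m_i$ breaks, they divide it into $m_i+1$ *runs* of consecutive blocks. The tour has no edge between different runs, and at least two of its edges leave each run. Hence $x(\delta(T_i))\ge2m_i+2$.

Fix $\theta$. The image of $x$ under $\pi_\theta$, with loops deleted, is connected on $V$ and has even degrees. For each $i$, take the $j$ with $j-1<(n_i-1)\theta<j$. The edges of $x$ inside $T_i$ give $x^i(j)$ copies of $e_i$. If $j$ is a break, add two copies of $e_i$. In either case, designate one of these copies as the $i$-th edge of $R$. The undesignated edges form a completion $y_\theta$.

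Each break of $T_i$ accounts for an interval of values of $\theta$ of length $1/(n_i-1)$. Therefore

$$fx=\int_0^1(dy_\theta)\,d\theta+\sum_id(e_i)+\sum_i\beta_i\bigl(x(\delta(T_i))-2m_i\bigr)\ \ge\ b+\sum_i(n_i-1)\beta_i+2\sum_i\beta_i=f_0.\ \blacksquare$$

For a base, the proof shows that $x$ is tight if and only if every $y_\theta$ is tight and exactly two edges of $x$ leave each run. The runs and the vectors $y_\theta$ do not depend on $(d,b)$.

The edges outside the skeleton are governed by two conditions.

(3.7) If $n_i\ge3$, then $|d(a_i,w)-d(z_i,w)|=d(e_i)$ for every site $w$.

(3.8) If $n_i,n_h\ge3$, then $d(a_i,a_h)+d(z_i,z_h)\le d(a_i,z_h)+d(z_i,a_h)$.

**Theorem 3.2** *Let $F$ be a carrier of the base.*

*(a) If (3.7) and (3.8) hold, or if every edge of $G$ is in the skeleton, then (3.5) defines a facet of $GTSP(G)$.*

*(b) In all cases, some facet-defining inequality of $GTSP(G)$ has right-hand side $f_0$ and agrees with $f$ on the skeleton.*

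*Proof:* We prove (a), following the plan of [9, Theorem 3.2]. Let $cx=c_0$ hold for all tight tours. Such tours are constructed below. Adding two copies of an edge to one of them shows that $c$ vanishes inside blocks. By (3.3), a tour of the multigraph obtained by shrinking the blocks extends to a tour of $G$ by adding edges inside blocks. We may therefore treat blocks as nodes.

Choose one *representative* edge from each set in (3.4). Let $P_i$ be the path of $n_i+1$ representatives from $S_{a_i}$ to $S_{z_i}$ through $T_i$. To *fold* $P_i$ is to omit one of its edges and use the others twice. Compared with using $P_i$ once, this changes the parity at both ends and adds $(n_i-1)\beta_i=d(e_i)$ to the length.

Let $y\in\mathbb Z_+^K$ have support in $F$, with $y_{e_i}\le1$ for all $i$. Define $x(y)$ as follows. For $e\in F-\{e_1,\dots,e_k\}$, use the representative of $e$ exactly $y_e$ times. For each required pair $e$ with $y_e=1$, fold one path $P_i$ with $e_i=e$. Use all other paths once. Then $fx(y)=f_0+dy-b$. By (2.1), the sites have the same parities and components in $x(y)$ as in $R+y$. Every other block has even degree and is connected to a site. So $x(y)$ is a tight tour when $y$ is a tight completion.

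Apply (2.3) to $e_i$ and fold $P_i$. Varying the omitted edge shows that $c$ has a constant value $c^i$ on $P_i$. Varying the folded path shows that $\bar c(e_i)=(n_i-1)c^i$ depends only on the pair $e_i$. For the other pairs $e\in F$, let $\bar c(e)$ be the coefficient of the representative. Then

$$cx(y)=\bar cy+\sum_i(n_i+1)c^i.$$

By (2.2), $\bar c=\tau d$ on $F$ for some $\tau$. Hence $c=\tau f$ on the representatives, and $c_0=\tau f_0$.

Let $g$ be any other edge, joining blocks $B$ and $B'$. To prove $c_g=\tau f_g$, it suffices to find a tight tour that uses $g$ once and otherwise only representatives.

Suppose first that $B$ and $B'$ lie in the same $T_i$. Take a tight tour in which $P_i$ is folded with its first edge omitted. Replace one copy of the subpath between $B$ and $B'$ by $g$.

Now suppose that they do not. The *anchors* of a block of $T_i$ are $a_i$ and $z_i$, and the only anchor of $S_v$ is $v$. For an anchor $t$ of $B$, put $\ell(t,B)=\int_0^1d(t,\pi_\theta B)\,d\theta$. Thus $\ell(v,S_v)=0$, $\ell(a_i,B^i_j)=(j-1)\beta_i$ and $\ell(z_i,B^i_j)=(n_i-j)\beta_i$. Choose anchors $t$ of $B$ and $t'$ of $B'$ to maximize

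$$\Delta=d(t,t')-\ell(t,B)-\ell(t',B')$$

and, subject to this, to maximize $d(t,t')$.

If $B\subseteq T_i$ and $\bar t$ is its other anchor, then $d(\bar t,t')\ne d(e_i)+d(t,t')$. Otherwise, since $\ell(\bar t,B)\le d(e_i)$, the pair $(\bar t,t')$ would be a better choice. The same holds for $B'$. In particular $t\ne t'$. Take $y$ from (2.3) for the pair $tt'$, and put $y'=y-\chi^{tt'}$. By Lemma 2.2, $y'_{e_i}=0$ whenever $T_i$ contains $B$ or $B'$.

The odd nodes of $x(y')$ are $S_t$ and $S_{t'}$. If $B\subseteq T_i$, *retract* $P_i$: delete its edge at $S_t$ and double its other edges between $S_t$ and $B$. This moves the odd degree from $S_t$ to $B$ and adds $\ell(t,B)-\beta_i$ to the length. Do the same for $B'$, and add $g$. All degrees are now even, and every block is still connected to a site.

The two ends of a retracted path $P_i$ remain connected. No path parallel to it is folded, so this is clear unless its only parallel path is also retracted. In that case $t'=\bar t$, and the two retracted paths together with $g$ join the two sites. Finally, $g$ restores the connection between $t$ and $t'$. We have obtained a tour of length

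$$f_0-\Delta+\int_0^1d(\pi_\theta B,\pi_\theta B')\,d\theta.$$

By Theorem 3.1 and the maximality of $\Delta$, this tour is tight provided that some anchors $s$ of $B$ and $s'$ of $B'$ satisfy

$$d(s,s')=d(s,\pi_\theta B)+d(\pi_\theta B,\pi_\theta B')+d(\pi_\theta B',s')\quad\text{for all }\theta. \tag{3.9}$$

Call $B^i_j$ *inner* if $1<j<n_i$. The image of any other block does not depend on $\theta$. If neither $B$ nor $B'$ is inner, take $s$ and $s'$ to be their images. This settles all remaining edges of the skeleton, without using (3.7) or (3.8).

Otherwise assume both conditions, and let $B\subseteq T_i$ be inner. By (3.7), for each site $w$ one end $s$ of $e_i$ is *far* from $w$, meaning that $d(s,w)=d(s,v)+d(v,w)$ for both ends $v$ of $e_i$. If $B'$ is not inner, let $s'$ be its image and take $s$ far from $s'$.

It remains to treat an inner block $B'\subseteq T_h$. If one end $s$ of $e_i$ is far from both $a_h$ and $z_h$, then $d(a_i,\cdot)-d(z_i,\cdot)$ is constant on $\{a_h,z_h\}$. Hence one end $s'$ of $e_h$ is far from both $a_i$ and $z_i$, and (3.9) follows.

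If there is no such $s$, then (3.8) forces $z_i$ to be far from $a_h$, and $a_i$ to be far from $z_h$. The numbers $d(a_i,z_h)-d(a_i,a_h)$ and $d(z_i,a_h)-d(z_i,z_h)$ then have the positive sum $2d(e_i)$. By (3.7), both equal $d(e_h)$. The situation is thus symmetric in $i$ and $h$, and we may assume that the position of $B$ is at most that of $B'$. The image of $(B,B')$ is then always $(z_i,z_h)$, $(a_i,z_h)$ or $(a_i,a_h)$. In each case (3.9) holds with $(s,s')=(a_i,z_h)$. This proves (a).

Part (b) follows by the usual sequential lifting. Start with the facet given by (a) on the skeleton. Add the other edges one at a time, giving each the least coefficient that preserves validity. Some tight tour then uses the new edge; if the coefficient is $0$, add two copies of the edge to a tight tour. So the dimension of the face increases by one at each step. ■

On a complete graph none of the hypotheses can be dropped.

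**Theorem 3.3** *Let $G$ be complete. The routed path inequality defines a facet of $GTSP(G)$ if and only if its base defines a facet of $GRP(R)$ and (3.7) and (3.8) hold.*

*Proof:* Sufficiency is Theorem 3.2 with $F=K$. Conversely, let (3.5) define a facet. Then tight tours, and hence tight completions, exist.

If the base does not define a facet, all tight completions lie on a facet $d'y\ge b'$ that is not a multiple of the base. Let $f'x\ge f'_0$ be obtained from it by (3.5) and (3.6). By the proof of Theorem 3.1, every tight tour satisfies $f'x=f'_0$. This equation is not a multiple of $fx=f_0$, because $(d',b')$ can be read from the sets $(S_v,S_w)$ and from $f'_0$. This is a contradiction.

Since $f_0>0$, every edge is used by a tight tour. Let $n_i\ge3$, and let a tight tour $x$ use an edge $g$ from $B^i_2$ to $N-T_i$. We claim that $x^i(1)$ or $x^i(2)$ is even. Otherwise the first run is $B^i_1\cup\dots\cup B^i_m$ with $m\ge3$. By parity, both $B^i_1$ and $B^i_3\cup\dots\cup B^i_m$ send an edge of $x$ out of $T_i$. Together with $g$, three edges leave the run, which is impossible.

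Choose $j\in\{1,2\}$ with $x^i(j)$ even. For $j-1<(n_i-1)\theta<j$, the completion $y_\theta$ contains a copy of $e_i$ in addition to the image of $g$.

Take $g$ ending in $S_w$, where $w\notin\{a_i,z_i\}$. Lemma 2.2 then gives (3.7), which is trivial for the two excluded sites.

For (3.8), we may assume $h\ne i$ and $3\le n_i\le n_h$. Take $g$ ending in $B^h_2$. If $j=1$, choose $\theta$ near $0$, so that $g$ has image $z_iz_h$. If $j=2$, its image is $a_ia_h$. By Lemma 2.2, or trivially if the image is a loop,

$$d(a_i,z_h)=d(e_i)+d(z_i,z_h)\quad\text{or}\quad d(z_i,a_h)=d(e_i)+d(a_i,a_h).$$

In the first case, combine this with $d(a_i,a_h)\le d(e_i)+d(z_i,a_h)$ to obtain (3.8). The second case is symmetric. ■

**Theorem 3.4** *The path inequalities of [9] are routed path inequalities with two sites, and they satisfy the hypotheses of Theorem 3.2(a).*

*Proof:* Let $R$ consist of an odd number $k\ge3$ of edges from $a$ to $z$. The completions are the odd positive integers. The base $y\ge1$ has carrier $\{az\}$ and satisfies (3.7) and (3.8). Conditions (3.2)–(3.4) describe a $k$-path configuration. Here $\beta_i=1/(n_i-1)$ and $f_0=1+\sum_i(n_i+1)/(n_i-1)$.

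Formula (3.6) gives $1$ on $(S_a,S_z)$ and $|j-p|\beta_i$ on the other sets $(B^i_j,B^i_p)$. Between blocks $B^i_j\subseteq T_i$ and $B^h_p\subseteq T_h$ with $i\ne h$, it gives

$$|(j-1)\beta_i-(p-1)\beta_h|+\beta_i+\beta_h=\max\{p\beta_h-(j-2)\beta_i,\ j\beta_i-(p-2)\beta_h\}.$$

These are the coefficients in [9]. ■

When the blocks are large, a standard node lifting argument (compare [19]) carries the facets over to Hamilton cycles.

**Theorem 3.5** *Let $G$ be complete and let (3.5) define a facet of $GTSP(G)$. If there are $M$ blocks, each with at least $M+2$ nodes, then (3.5) defines a facet of $TSP(G)$.*

*Proof:* By Theorem 3.3, the inequality also defines a facet on the complete graph whose nodes are the blocks. A tight tour of that graph uses each edge at most twice, so it visits each block at most $M-1$ times. It expands to a tight Hamilton cycle of $G$. One chosen visit to each block may begin with any four nodes $w_1,w_2,w_3,w_4$ of that block, read in either direction of travel.

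Let $cx=c_0$ hold for all tight Hamilton cycles. Exchanging $w_2$ and $w_3$ gives $c_{w_1w_2}+c_{w_3w_4}=c_{w_1w_3}+c_{w_2w_4}$. So inside each block $c_{ww'}=\mu_w+\mu_{w'}$ for some numbers $\mu_w$. After subtracting degree equations, $c$ vanishes inside blocks.

Any two blocks are adjacent in some tight tour. Exchanging $w_1$ and $w_2$ therefore shows that $c$ is constant on the edges between them. Thus $c$ gives an equation for the tight tours on the blocks, and it is a multiple of $f$.

Finally, $f$ is not a combination of degree equations, since it is nonzero and vanishes inside blocks. These equations define the affine hull of $TSP(G)$ [12], so the face is a facet. ■

## 4. The Garden Inequalities

Let $\Gamma=(U,L)$ be a connected simple graph with at least one edge. Orient each edge $\lambda$ arbitrarily, from a tail $u_\lambda$ to a head $v_\lambda$. The sites are the nodes of $U$, a root $r$, and one site $z_\lambda$ for each $\lambda\in L$. For each $\lambda$, the multigraph $R$ has a positive even number of edges from $v_\lambda$ to $z_\lambda$. Put

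$$F=\{ru:u\in U\}\cup\{u_\lambda z_\lambda,\ v_\lambda z_\lambda:\lambda\in L\},$$

and let $d$ be the distance in the graph $(V,F)$.

Two nodes of $U$ are at distance $2$, and so are $r$ and $z_\lambda$. The distance from $z_\lambda$ to $w\in U$ is $1$ if $w$ is an end of $\lambda$, and $3$ otherwise. For $\lambda\neq\mu$, the distance from $z_\lambda$ to $z_\mu$ is $2$ if the two edges meet, and $4$ otherwise. Consider

$$dy\ \ge\ 2|U|. \tag{4.1}$$

This resembles the honeycomb inequalities of [8], which are built on trees, but here $\Gamma$ may have cycles. The validity proof combines parity with a spanning tree count, an idea also used in the formulation of Carr and Simonetti [6].

**Lemma 4.1** *Inequality (4.1) is a base with carrier $F$.*

*Proof:* Let $y$ be a completion. Replacing its edges by shortest paths, we may assume that its support is in $F$. All degrees of $y$ are even, because those of $R$ are.

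Call $\lambda$ *used* if $y_{u_\lambda z_\lambda}>0$. In that case at least two edges of $y$ meet $z_\lambda$. Suppose that the used edges divide $U$ into $m$ components, so that at least $|U|-m$ edges are used. For each component $C$, every edge of $R+y$ leaving $C\cup\{z_\lambda:v_\lambda\in C\}$ goes to $r$, and there are at least two such edges. Hence $dy\ge2(|U|-m)+2m$, which proves validity.

Doubling all the edges $ru$ gives a tight completion. Let $\lambda=(u,v)$ and $z=z_\lambda$. We may replace either the doubled edge $ru$ or the doubled edge $rv$ by the doubled edge $uz$. We may also replace both by the cycle $(r,u,z,v)$. All these completions are tight. An equation satisfied by them has equal coefficients on $ru$, $rv$, $uz$ and $vz$. Since $\Gamma$ is connected, (2.2) follows. We have also proved (2.3) for $e\in F$.

For the other pairs, let $\mu=(u',v')$ be a second edge and put $z'=z_\mu$. Each line below gives a multigraph with even degrees that uses $e$ once and otherwise only $F$. It has length $2|X|$ and, together with $R$, connects $X$ to $r$.

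| Pair $e$ | Multigraph | $X$ |
|---|---|---|
| $ww'$, with $w,w'\in U$ | cycle $(r,w,w')$ | $w,w'$ |
| $rz$ | cycle $(r,u,z)$ | $u,v$ |
| $zw$, with $w\in U-\{u,v\}$ | cycle $(r,u,z,w)$ | $u,v,w$ |
| $zz'$, with $\lambda,\mu$ disjoint | cycle $(r,u,z,z',u')$ | $u,v,u',v'$ |
| $zz'$, with $v=v'$ | cycle $(r,u,z,z',u')$ | $u,v,u'$ |
| $zz'$, with $v=u'$ | cycle $(r,u,z,z',v')$ | $u,v,v'$ |
| $zz'$, with $u=u'$ | cycle $(u,z,z')$ and $ru$ doubled | $u,v,v'$ |

Up to exchanging $\lambda$ and $\mu$, these are all the cases. Doubling $rw$ for every $w\in U-X$ gives the completion required by (2.3). ■

The routed path inequalities with base (4.1) and carrier $F$ are the *garden inequalities*.

**Theorem 4.2** *For every choice of $\Gamma$, its orientation, the even multiplicities and the integers $n_i\ge2$, the garden inequality defines a facet of $GTSP(G)$ for every graph $G$ satisfying (3.2)–(3.4).*

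*Proof:* The graph $(V,F)$ is bipartite, with $U$ as one side, and every required pair is one of its edges. This gives (3.7).

Condition (3.8) is trivial for parallel required edges. Otherwise it reads $d(v,v')+d(z,z')\le d(v,z')+d(z,v')$. In the last four cases of the table this becomes $6\le6$, $2\le2$, $4\le4$ and $4\le6$. Now apply Lemma 4.1 and Theorem 3.2. ■

## 5. The Strength of the Garden Inequalities

We compare gardens with two classes of inequalities. The first is a weighted form of the generalized domino-parity inequalities of [7].

Take finite families of *handles* $H\subseteq N$ and *teeth* $\emptyset\ne T\subsetneq N$, with positive weights $\alpha_H$ and $\beta_T$. These sets may overlap in any way. A *domino* on the tooth $T$ is a pair $D=(T,S)$ with $\emptyset\ne S\subsetneq T$, and we put $E(D)=(S,T-S)$. Each handle $H$ has a list $\mathcal D_H$ of an odd number of dominoes, each with weight $\alpha_D=\alpha_H$. We require that

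(5.1) if the sets $S$ of some of the listed dominoes on a tooth $T$ cut $T$ into $q$ nonempty parts, then these dominoes have total weight at most $(q-1)\beta_T$.

Let $E_H$ consist of the edges lying in an odd number of the sets $\delta(H)$ and $E(D)$, $D\in\mathcal D_H$. The inequality is

$$\sum_H\alpha_H\Bigl[x(E_H)+\sum_{D\in\mathcal D_H}\bigl(x(E(D))-1\bigr)\Bigr]+\sum_T\beta_T\bigl(x(\delta(T))-2\bigr)\ \ge\ \sum_H\alpha_H. \tag{5.2}$$

One handle, one domino per tooth and unit weights give the domino-parity inequalities. Suppose instead that the teeth are disjoint, and that $\mathcal D_H$ consists of the pairs $(T,T\cap H)$ for the $t_H$ teeth that $H$ splits. Then the bracket is $x(\delta(H))-t_H$. Disjoint handles of weight $1$ give the comb, clique tree and bipartition inequalities. Nested handles give the star inequalities, for which (5.1) says that handles splitting $T$ in the same way have total weight at most $\beta_T$. The path, wheelbarrow and bicycle inequalities have this last form, with the sets $\pi_\theta^{-1}(a)$ as handles.

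The second class is defined by size alone. The *order* of a valid inequality $cx\ge c_0$ for $GTSP(G)$ is the number of components of the graph $(N,\{e:c_e=0\})$. Any inequality obtained by shrinking a complete graph to $j$ nodes, such as a local cut of Applegate, Bixby, Chvátal and Cook [1], has order at most $j$.

We now construct the examples. Fix $0<\eta<1/2$ and put $\kappa=\lceil18/\eta\rceil$. There is $\gamma_0>0$ such that, for all large $p$, some simple 4-regular graph $Q$ on $p$ nodes has the following properties.

(5.3) Every cycle has at least $\kappa$ edges.

(5.4) $|\delta_Q(C)|\ge|C|/3$ whenever $|C|\le p/2$.

(5.5) $|\delta_Q(C)|\ge(2-2\eta)|C|$ whenever $|C|\le\gamma_0p$.

Indeed, a random 4-regular graph satisfies (5.3) with probability bounded away from zero [2]. It satisfies (5.4) and (5.5) with probability tending to one, by [3] and [14, Theorem 4.16] respectively.

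A nonempty set $C$ with fewer than $\kappa$ nodes induces a forest, so $|\delta_Q(C)|\ge2|C|+2$. If $\kappa\le|C|\le p/2$, then $|\delta_Q(C)|\ge6/\eta$. Therefore

(5.6) every cut of $Q$ has at least 8 edges, unless one shore is a single node (4 edges) or a pair of adjacent nodes (6 edges).

Choose a node $r$ of $Q$ and let $\Gamma=Q-r$. This graph is connected by (5.6). Form the garden on $\Gamma$ with root $r$, with two required edges for each $\lambda$, with all $n_i=n$, and with single nodes as blocks. Let $G$ be the complete graph on these nodes.

The two paths belonging to $\lambda$ form a cycle through $v_\lambda$ and $z_\lambda$, called a *petal*. Let $P$ be the set of all petal edges. The *links* are the edges $u_\lambda z_\lambda$ and the four edges of $Q$ at $r$. They correspond to the $2p$ edges of $Q$. (Pairs of long parallel paths play a similar role in the examples of Boyd and Sebő [5].)

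Let $x^\xi$ be $1$ on $P$, $\xi$ on the links and $0$ elsewhere, and let $W$ be the graph of petal edges and links.

For $T\subseteq N$ and $i=0,1,2$, call two nodes of $T$ *$i$-equivalent* if no cut $(S,T-S)$ with no petal edge and at most $i$ links separates them. Let $q_i(T)$ be the number of classes.

**Lemma 5.1** *For every $\emptyset\ne T\subsetneq N$,*

$$q_0(T)+q_1(T)+q_2(T)\ \le\ w(T)\equiv\tfrac32\,x^{2/3}(\delta(T)).$$

*Proof:* In $w(T)$, a link counts $1$ and a petal edge counts $3/2$. We use induction on $|T|$. Both sides are additive over the components of the subgraph of $W$ induced by $T$, so we may assume that this subgraph is connected. The cut $\delta(T)$ contains either two petal edges or, by (5.6), four links. Thus $w(T)\ge3$, and we may assume $q_2\ge2$.

Call the components formed by the petal edges inside $T$ *pieces*. Suppose that some piece contains no node of $Q$. It is a subpath of a petal, it sends two petal edges out of $T$, and it is attached to the rest of $T$ by its only link. Deleting it decreases $w$ by $2$, decreases $q_1$ and $q_2$ by $1$ each, and leaves $q_0$ unchanged. The induction hypothesis then applies.

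So assume that each piece contains a node of $Q$, necessarily unique. Shrinking the pieces gives a connected subgraph $Q'$ of $Q$ with the same numbers $q_i$.

An edge of $Q$ outside $Q'$ contributes at least $1$ to $w(T)$ for each of its ends in $T$. For a tail, or an end of an edge at $r$, this is because the link leaves $T$. For a head $v_\lambda$, either $z_\lambda\in T$ and the link leaves $T$ toward $u_\lambda$, or $z_\lambda\notin T$ and two edges of the petal leave $T$.

Shrink the 2-equivalence classes of $Q'$ and delete loops, obtaining a multigraph $Z$. By the preceding paragraph,

$$\sum_C|\delta_Q(C)|\le w(T)+2|E(Z)|,$$

where $C$ ranges over the classes. Any two nodes of $Z$ are separated by at most two edges, so each edge lies in at most one cycle. There are $q_1-1$ bridges. If the cycles have lengths $l_1,\dots,l_m$, then

$$q_2=q_1+\sum_j(l_j-1),\qquad|E(Z)|=q_1-1+\sum_jl_j.$$

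Put $\sigma=\sum_C(|\delta_Q(C)|-4)$, a sum of nonnegative terms. Let $m_2$ be the number of cycles of length two. Since $q_0=1$, we obtain

$$w(T)-q_0-q_1-q_2\ \ge\ \sigma+1+\sum_j(l_j-3)\ \ge\ \sigma+1-m_2.$$

It remains to show that $m_2\le\sigma+1$. If some class contains all but one node of $Q$, then $m_2\le1$. If some class contains all but two, then $m_2\le2\le\sigma$.

Otherwise, by (5.6), every class is a single node, an adjacent pair, or has $|\delta_Q(C)|\ge8$. Each cycle of length two passes through a class of the last kind, because $Q$ has no cycle of length at most four. Such a class lies on at most $|\delta_Q(C)|/2\le|\delta_Q(C)|-4$ of them. Hence $m_2\le\sigma$. ■

**Lemma 5.2** *For $\xi\ge2/3$, the point $x^\xi$ satisfies all inequalities $x(\delta(T))\ge2$ and all inequalities (5.2).*

*Proof:* The coefficients are nonnegative, so it suffices to consider $x=x^{2/3}$. The cut inequalities follow from Lemma 5.1.

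Call a domino $D$ *even* if $|E(D)\cap P|$ is even. Put $\varphi(D)=\max\{0,2-x(E(D))\}$ if $E(D)\cap P=\emptyset$, and $\varphi(D)=0$ otherwise. Then $x(E(D))-1+\varphi(D)$ is nonnegative, and it is at least $1$ when $D$ is even.

Every cut $\delta(H)$ contains an even number of petal edges, and $|\mathcal D_H|$ is odd. So either some domino of $H$ is even, or $E_H$ contains a petal edge. In both cases the bracket in (5.2) is at least $1-\sum_{D\in\mathcal D_H}\varphi(D)$. It now suffices to prove, for each tooth $T$, that

$$\sum_{D\text{ on }T}\alpha_D\varphi(D)\le\beta_T\bigl(x(\delta(T))-2\bigr).$$

Let $\mathcal K_i$ consist of the listed dominoes on $T$ for which $E(D)$ has no petal edge and at most $i$ links. Then $\varphi(D)$ is $2/3$ times the number of $i\in\{0,1,2\}$ with $D\in\mathcal K_i$. The dominoes of $\mathcal K_i$ cut $T$ into at most $q_i(T)$ parts. By (5.1), the left side is at most $\frac23\beta_T\sum_{i=0}^2(q_i(T)-1)$. Lemma 5.1 finishes the proof. ■

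Put $\zeta=\dfrac1{3-\eta}+\dfrac\eta3$, so that $\zeta>1/3$.

**Lemma 5.3** *The point $x^{2\zeta}$ satisfies every valid inequality for $GTSP(G)$ of order at most $\gamma_0p/\kappa$.*

*Proof:* Consider a partition of the nodes of $Q$ into $j\le\gamma_0p/\kappa$ parts, with $m$ edges between different parts. We first show that

$$\zeta m\ge j-1. \tag{5.7}$$

Let $j_1$ parts have fewer than $\kappa$ nodes, and let $X$ be their union. By (5.5), at least $(3-\eta)|X|$ edges meet $X$. At most $|X|-j_1$ of them lie inside a part, because these parts induce forests. Hence $m\ge(3-\eta)j_1$.

All but at most one of the other parts have at most $p/2$ nodes, and so have cuts of size at least $6/\eta$. Hence $m\ge(3/\eta)(j-j_1-1)$. The two estimates give (5.7).

Now let $cx\ge c_0$ be valid and of order at most $\gamma_0p/\kappa$. Then $c\ge0$. Shrink the components of the graph formed by $P$ and the edges with $c_e=0$. Each component contains a node of $Q$, and the links form a multigraph obtained from $Q$ by shrinking at most $\gamma_0p/\kappa$ sets that partition its nodes.

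A nonnegative vector dominates a convex combination of spanning trees if and only if every partition into $j$ parts is crossed by weight at least $j-1$; see [9, Theorem 4.1]. By (5.7), the constant vector $\zeta$ on the links of the shrunk graph has this property.

For each spanning tree $Y$ in the combination, $\chi^P+2\chi^Y$ becomes a tour when two copies of every edge with $c_e=0$ are added. So $c(\chi^P+2\chi^Y)\ge c_0$. Averaging gives $cx^{2\zeta}\ge c_0$. ■

**Theorem 5.4** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. There are arbitrarily large complete graphs $G=(N,E)$, each with a garden facet $fx\ge f_0$ of $GTSP(G)$ and a point $x^*\ge0$, such that*

*(a) $x^*$ satisfies all cut inequalities and all inequalities (5.2);*

*(b) $x^*$ satisfies all valid inequalities for $GTSP(G)$ of order at most $\gamma|N|$;*

*(c) $f_0\ge(9/8-\varepsilon)\,fx^*$.*

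*Proof:* Take the garden above, which gives a facet by Theorem 4.2, and let $x^*=x^{2\zeta}$. Lemma 5.2 gives (a). Since $|N|=p+(2p-4)(2n+1)\le(4n+3)p$, Lemma 5.3 gives (b) with $\gamma=\gamma_0/(\kappa(4n+3))$.

Put $\nu=(n+1)/(n-1)$. There are $4p-8$ paths, each of length $\nu$, and $2p$ links, each of length $1$. Therefore

$$\frac{f_0}{fx^*}=\frac{2(p-1)+(4p-8)\nu}{4p\zeta+(4p-8)\nu}\ \longrightarrow\ \frac{2+4\nu}{4\zeta+4\nu}\qquad(p\to\infty).$$

As $\eta\to0$ and $n\to\infty$, this limit tends to $6/(16/3)=9/8$. Fix $\eta$ and $n$ so that it exceeds $9/8-\varepsilon$, and take $p$ large. ■

With $f$ as the length function, a shortest tour has length $f_0$. So the relaxation given by (a) and (b) has an integrality gap of at least $9/8-\varepsilon$, and a single garden inequality closes the gap on these instances. We do not know whether $9/8$ is best possible, or whether the theorem holds in the presence of the degree equations.

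## References

[1] D. Applegate, R. Bixby, V. Chvátal and W. Cook, TSP cuts which do not conform to the template paradigm, in *Computational Combinatorial Optimization*, Lecture Notes in Computer Science 2241 (2001), 261–303.

[2] B. Bollobás, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, *European Journal of Combinatorics* 1 (1980), 311–316.

[3] B. Bollobás, The isoperimetric number of random regular graphs, *European Journal of Combinatorics* 9 (1988), 241–244.

[4] S.C. Boyd and W.H. Cunningham, Small travelling salesman polytopes, *Mathematics of Operations Research* 16 (1991), 259–271.

[5] S. Boyd and A. Sebő, The salesman's improved tours for fundamental classes, *Mathematical Programming* 186 (2021), 289–307.

[6] R.D. Carr and N. Simonetti, A new integer programming formulation of the graphical traveling salesman problem, arXiv:2006.04933 (2020).

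[7] W.J. Cook, D.G. Espinoza and M. Goycoolea, Generalized domino-parity inequalities for the symmetric traveling salesman problem, *Mathematics of Operations Research* 35 (2010), 479–493.

[8] A. Corberán and J.M. Sanchis, The general routing problem polyhedron: facets from the RPP and GTSP polyhedra, *European Journal of Operational Research* 108 (1998), 538–550.

[9] G. Cornuéjols, J. Fonlupt and D. Naddef, The traveling salesman problem on a graph and some related integer polyhedra, Report MSRR 510, Carnegie-Mellon University (1984); *Mathematical Programming* 33 (1985), 1–27. Theorem numbers refer to the report.

[10] B. Fleischmann, A new class of cutting planes for the symmetric travelling salesman problem, *Mathematical Programming* 40 (1988), 225–246.

[11] M.X. Goemans, Worst-case comparison of valid inequalities for the TSP, *Mathematical Programming* 69 (1995), 335–349.

[12] M. Grötschel and M.W. Padberg, On the symmetric travelling salesman problem I, II, *Mathematical Programming* 16 (1979), 265–302.

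[13] M. Grötschel and W.R. Pulleyblank, Clique tree inequalities and the symmetric travelling salesman problem, *Mathematics of Operations Research* 11 (1986), 537–569.

[14] S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, *Bulletin of the American Mathematical Society* 43 (2006), 439–561.

[15] A.N. Letchford, The general routing polyhedron: a unifying framework, *European Journal of Operational Research* 112 (1999), 122–133.

[16] A.N. Letchford, Separating a superclass of comb inequalities in planar graphs, *Mathematics of Operations Research* 25 (2000), 443–454.

[17] D. Naddef, The binested inequalities for the symmetric traveling salesman polytope, *Mathematics of Operations Research* 17 (1992), 882–900.

[18] D. Naddef and G. Rinaldi, The symmetric traveling salesman polytope and its graphical relaxation: composition of valid inequalities, *Mathematical Programming* 51 (1991), 359–400.

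[19] D. Naddef and G. Rinaldi, The graphical relaxation: a new framework for the symmetric traveling salesman polytope, *Mathematical Programming* 58 (1993), 53–88.

[20] D. Naddef and G. Rinaldi, The symmetric traveling salesman polytope: new facets from the graphical relaxation, *Mathematics of Operations Research* 32 (2007), 233–256.
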